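# The Computational Price of Adversarially Robust Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex classes of finite fat-shattering dimension are properly learnable under arbitrary test-time perturbations. We ask whether such learning can be made efficient for polynomials of fixed degree, where ordinary regression is a small convex program. We show that it cannot, even by improper learners that settle for a much weaker adversary. Under the planted clique conjecture for hypergraphs, every efficient learner for degree-six polynomials in $d$ variables loses a factor $d^{\Omega(1)}$ in the $\ell_2$ or $\ell_\infty$ radius. This holds even if some polynomial is almost exact on every perturbation and the learner only has to beat the constant prediction $1/2$. Assuming only $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, every constant loss is ruled out at some constant degree. When no loss is allowed, we determine exactly which degrees are tractable. The main tool is a reduction that extracts efficient certificates from an arbitrary robust learner.

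## 1 Introduction

The number of examples needed to resist test-time attacks is by now well understood. Montasser, Hanneke and Srebro [21] proved that VC classes are robustly learnable for every perturbation set, although sometimes only improperly. Montasser [20] and Hanneke and Shaeiri [15] recently reduced the sample complexity to that of ordinary learning. For real-valued functions, Attias and Hanneke [3] proved that finite fat-shattering dimension suffices, and that convex classes can be learned properly. They left the computational side open.

Convexity makes efficient learning look plausible, since the robust loss is convex in the hypothesis. Evaluating that loss can be NP-hard, but a learner is not required to evaluate it. It may return a predictor from outside the class, and it may give up part of the radius. We study the question: *does efficient regression over a natural convex class imply efficient robust regression, at least against a weaker adversary?*

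We consider polynomials of fixed degree on $[-1,1]^d$, the $\ell_p$ loss, and perturbations of $\ell_q$ norm at most $r$. A learner has *radius loss* $K$ if it is tested at radius $r/K$ while the class is tested at radius $r$. A *weak* learner only has to beat the error $2^{-p}$ of the constant prediction $1/2$, and only when some polynomial is nearly exact on all perturbations.

**Main results.** All lower bounds hold for improper learners with any polynomial sample size.

- In Section 3 we show that an efficient weak learner yields efficient certificates that separate the points where a polynomial is robustly $0$ from those where it is robustly $1$.
- In Section 4 we prove the main theorem. Under the hypergraph planted clique conjecture, degree-six polynomials have no efficient weak learner with radius loss $d^{1/61}$, for any $q\in[2,\infty]$.
- In Section 5 we assume only $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every constant $K$ and every $q\in[1,\infty]$, some constant degree admits no efficient weak learner with radius loss $K$.
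- In Section 6 we classify agnostic learning without radius loss for $q\geq2$. Linear functions are tractable, and so are quadratics when $q=2$. Every other case is tractable if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.

**Technical contributions and related work.** The closest work is by Awasthi, Dutta and Vijayaraghavan [4], who connected robust learning with polynomial optimization. For quadratic threshold functions under $\ell_\infty$ attacks, they achieve radius loss $O(\sqrt{\log d})$ and prove hardness for losses below a power of $\log d$. Their lower bound concerns proper learners. The separations for improper learners in [8, 10, 14] use specially designed tasks, built from cryptography or from problems that are already hard to learn. Lange, Marcussen and Vasilyan [17] learn robust classifiers from polynomials without computing their extrema, which illustrates why hardness of optimization does not settle our question.

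*From learning to certification.* Goldwasser et al. [13] showed that a model can hide its adversarial examples. This alone does not obstruct an improper learner, which may repair the model. We give the learner two candidate polynomials that both fit the data, and an attack that makes them disagree. To predict, it must tell which one is robust. A minimax argument in the style of [16, 18] turns this ability into a certificate that is valid at every point.

*Polynomial radius loss.* To defeat all certificates, we need two nearby points at which a polynomial appears to be robustly $0$ and robustly $1$. The short path between them must be hidden from both ends. We plant a quintic step in a Gaussian tensor so that, from either end, the step appears only in derivatives of order three and higher. Rotation invariance makes the two views symmetric. The passage from hypergraphs to Gaussian tensors follows [7, 19, 25].

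*Worst-case assumptions.* There are barriers to basing the hardness of standard improper learning on NP-hardness [1]. Blanc et al. [5] bypass them for learners with a restricted sample size. Our reductions need no such restriction, but they use the robust loss and they are non-uniform. Section 5 combines the minimization form of label cover [2] with blocks that an attacker can destroy but cannot forge, a device used with signatures in [12]. The cubic in Section 6 is in the spirit of Nesterov's hardness proof for optimization on the sphere [22].

## 2 Problem Setup and Preliminaries

Let $\mathcal X_d=[-1,1]^d$, with labels in $[0,1]$. Fix a rational $p\geq1$, and let $q\geq1$ be rational or infinite. Define
$$\mathcal U_r(x)=\{z\in\m{\mathcal X}_d:\|z-x\|_q\le r\},\qquad 
\mathrm{Err}_r(h;\mathcal D)=\mathbb E_{(x,y)\sim\mathcal D}\sup_{z\in\mathcal U_r(x)}|h(z)-y|^p .$$

For a constant $D$, let $\mathcal P_D$ be the class of polynomials on $\mathcal X_d$ of degree at most $D$ with coefficients in $[-d^6,d^6]$. It is convex, its range is polynomially bounded, and its dimension is at most $(d+1)^D$. After rescaling the range, [3] gives a proper robust learner with polynomial sample complexity. For $r=0$, stochastic gradient descent learns it in polynomial time.

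**Learning models.** A learner is a family of randomized circuits $\mathcal A(S,z)\in[0,1]$, one for each $d$, $r$ and, where relevant, $\epsilon$. The circuit reads an i.i.d. sample $S$ and a test point $z$, rounded to a precision of its choice. Its predictor $\mathcal A(S)$ is the map $z\mapsto\mathcal A(S,z)$ with the random bits fixed. The learner is *efficient* if its size is polynomial in $d$ and $1/\epsilon$. This includes every polynomial-time algorithm that outputs an efficiently computable predictor.

**Definition 2.1 (Agnostic learner).** For every $\mathcal D$,
$$\mathbb E\,\mathrm{Err}_r(\mathcal A(S);\mathcal D)\le\inf_{h\in\mathcal P_D}\mathrm{Err}_r(h;\mathcal D)+\epsilon .$$

**Definition 2.2 (Weak learner with radius loss $K(d)$ and tolerance $\eta$).** The following holds for all large $d$. Whenever some $h\in\mathcal P_D$ satisfies $\sup_{z\in\mathcal U_r(x)}|h(z)-y|\le\eta$ almost surely under $\mathcal D$,
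$$\mathbb E\,\mathrm{Err}_{r/K(d)}(\mathcal A(S);\mathcal D)\le 2^{-p}-1/d .$$

**Hardness assumption.** Section 4 uses the non-uniform form of a standard conjecture [7, 25].

**Conjecture 2.3 (Hypergraph planted clique).** Fix $\alpha\in(0,1/2)$. Consider a uniformly random 5-uniform hypergraph on $N$ vertices, and the same hypergraph with a clique added on a random set of $\lceil N^{1/2-\alpha}\rceil$ vertices. No polynomial-size circuit family distinguishes the two with advantage $1/3$ for all large $N$.

**Notation.** Two distributions are *$s$-indistinguishable* if no circuit of size $s$ distinguishes them with advantage above $1/s$. For a tensor $T$ of order five, $T(u_1,\dots,u_5)$ is its multilinear form, and $\|T\|_{\rm inj}$ is the maximum of this form over Euclidean unit vectors.

## 3 From Robust Learning to Certification

In this section, we remove the learner from the problem. Given $f$, $r$, $\eta$ and $y\in\{0,1\}$, call a point $x$ *$y$-stable* if $|f(z)-y|\le\eta$ for all $z\in\mathcal U_r(x)$.

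**Theorem 3.1.** *Suppose that $\mathcal P_D$ has an efficient weak learner with radius loss $K$ and tolerance $\eta$. Then for all large $d$, every $f\in\mathcal P_D$ on $\mathcal X_d$ and every $r>0$, there are circuits $C_0,C_1$ of size $\mathrm{poly}(d)$ such that:*

1. *$C_y$ accepts every $y$-stable point.*
2. *If $C_0$ accepts $x_0$ and $C_1$ accepts $x_1$, then $\|x_0-x_1\|_q>r/K(2d)$.*

**Remark 3.2.** The proof also works for the cutoff loss $\mathbb I\{|h(z)-y|\ge1/2\}$, with $1/2$ in place of $2^{-p}$. Hence Theorems 4.1 and 5.1 apply to the realizable robust $(\eta,\beta)$-regression of [3] whenever $\eta+\beta\le1/2$.

**Proof overview.** The complete proof is in Appendix B. If no such circuits exist, minimax gives a random close pair $(x_0,x_1)$ in which each $x_y$, taken alone, is indistinguishable from a $y$-stable point. An example with label $y$ has two halves: a stable point and a copy of $x_y$. The attacker moves $x_y$ to $x_{1-y}$. The halves now suggest opposite labels, and the learner cannot tell which to trust.

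## 4 Polynomial Radius Loss for Degree Six

In this section, we construct a polynomial that admits no such certificates.

**Theorem 4.1.** *Assume Conjecture 2.3. For every $q\in[2,\infty]$ and $\eta\in(0,1)$, the class $\mathcal P_6$ has no efficient weak learner with radius loss $d^{1/61}$ and tolerance $\eta$.*

An input encodes a tensor $T\in(\mathbb R^{n+1})^{\otimes5}$ and vectors $u=(u_1,\dots,u_5)$. The polynomial is
$$f(T,u)=\frac12+\frac{T(u_1,\dots,u_5)}{2\lambda}.\tag{1}$$
If the $u_i$ are unit vectors, $\lambda\gg\sqrt n$, and $T$ is $\pm\lambda\,u_1\otimes\dots\otimes u_5$ plus Gaussian noise, then $(T,u)$ is stable. The following lemma joins the two signs by a short path.

**Lemma 4.2 (Quintic step).** *For $0<\varphi\le1/2$, let $R$ be the reflection of $\mathbb R^2$ that exchanges $e_0=(1,0)$ and $(\cos2\varphi,\sin2\varphi)$. There is a symmetric tensor $\Theta\in(\mathbb R^2)^{\otimes5}$ with $R^{\otimes5}\Theta=-\Theta$ and*
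$$\beta_0=-1,\qquad\beta_1=\beta_2=0,\qquad|\beta_k|=O(\varphi^{-k}).$$
*Here $\beta_k$ is the entry of $\Theta$ at any index in $\{0,1\}^5$ with $k$ ones.*

> **Algorithm 1: Clique Detection from Certificates**
>
> **Input:** A 5-uniform hypergraph on $N$ vertices.
> **Parameters:** Clique size $t$, and $\lambda,\varphi$.
> **Algorithms used:** The circuits $C_0,C_1$ for $f$, and the kernel of Lemma A.4.
>
> Split the vertices into $V_1,\dots,V_5$ of size $n=\lfloor N/6\rfloor$ and a remainder $V_6$. For all distinct $a_1,\dots,a_5\in V_6$ and all integers $t_1,\dots,t_5\in[t/12,t]$:
>
> 1. Index the $i$th factor of $T$ by $\{0\}\cup V_i$, where $0$ stands for $a_i$. Each entry then corresponds to a different possible hyperedge.
> 2. For an entry whose nonzero indices occupy the positions $I\subseteq[5]$, put $\theta=\lambda\beta_{|I|}\prod_{i\in I}t_i^{-1/2}$. If $|I|\le2$, draw the entry from $\mathcal N(\theta,1)$. Otherwise, apply the kernel with mean $\theta$ to the indicator of the hyperedge.
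> 3. Apply independent uniformly random orthogonal maps $O_i$ to the five factors, and set $u_i=O_ie_0$.
> 4. If $C_0$ rejects $(T,u)$ or $C_1$ rejects $(-T,u)$, output "planted".
>
> **Output:** "Random", if no iteration reported a clique.

**Proof overview and algorithm outline.** The complete proof is in Appendix C. Without a clique, the algorithm queries only stable points, so both circuits accept. With a clique and the right guess, $T$ is a randomly embedded copy of $\lambda\Theta$ plus noise. Since $R^{\otimes5}\Theta=-\Theta$, the two queries have the same marginal laws as the two ends of a short path. One of the circuits must therefore reject often.

The condition $\beta_1=\beta_2=0$ lets the algorithm generate this tensor without knowing the clique. It also explains the degree. A step whose first two derivatives vanish at both ends has degree at least five, and reading $T$ from the input adds one.

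## 5 Constant Radius Loss from Worst-Case Hardness

In this section, we replace the planted assumption by a worst-case one. The degree now depends on the radius loss.

**Theorem 5.1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every $q\in[1,\infty]$, constant $K\ge1$ and $\eta\in(0,1)$, there is a $D$ such that $\mathcal P_D$ has no efficient weak learner with radius loss $K$ and tolerance $\eta$.*

**Proof overview.** The complete proof is in Appendix D. A point contains a label cover instance and one block for each vertex and label. Each block holds a formula and a claimed proof of its satisfiability. The polynomial measures how well the blocks with *rejected* proofs solve the instance.

If the instance has no good labeling, destroying a few proofs cannot raise the value. If the blocks of a solution hold unsatisfiable formulas, no attack can lower it. When everything is satisfiable, erasing the proofs along a solution is a short path between the two appearances. Finding this path requires the solution from one end, and the erased proofs from the other.

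## 6 Robust Regression without Radius Loss

In this section, we consider only distributions for which the ball of radius $r$ around every example lies inside the cube.

**Theorem 6.1.** *Let $q\in[2,\infty]$ and $D\ge1$. If $D=1$, or if $D=q=2$, then $\mathcal P_D$ has an efficient agnostic learner. In every other case, it has one if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

**Proof overview.** The complete proof is in Appendix E. The upper bounds follow from gradient descent with an approximately optimal attack. For the lower bound, we reflect a ball through a point at which a convex function attains its maximum on the ball. The same point minimizes the function on the reflected ball. The first center hides the maximizer and the second reveals it. We give these centers opposite labels, and attack at the common point.

## 7 Discussion

Polynomial regression is convex, robustly learnable from few examples, and efficiently solvable without an adversary. Our results show that these properties together do not give efficient robust learning. Several questions are not settled here. (i) We do not claim that the exponent $1/61$ is optimal. For $q\geq2$, Gaussian smoothing [9] loses about $\sqrt d$. (ii) What is the smallest degree that forces a polynomial loss? (iii) Does a polynomial loss at fixed degree follow from a worst-case assumption? (iv) Our hard distributions depend on the size of the learner. Can the reductions be made uniform?

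## References

[1] B. Applebaum, B. Barak, D. Xiao. On basing lower-bounds for learning on worst-case assumptions. FOCS 2008.

[2] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. JCSS, 1997.

[3] I. Attias, S. Hanneke. Adversarially robust PAC learnability of real-valued functions. ICML 2023.

[4] P. Awasthi, A. Dutta, A. Vijayaraghavan. On robustness to adversarial examples and polynomial optimization. NeurIPS 2019.

[5] G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.

[6] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.

[7] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT 2020.

[8] S. Bubeck, Y. T. Lee, E. Price, I. Razenshteyn. Adversarial examples from computational constraints. ICML 2019.

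[9] J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML 2019.

[10] A. Degwekar, P. Nakkiran, V. Vaikuntanathan. Computational limitations in robust classification and win-win results. COLT 2019.

[11] U. Feige, S. Jozeph. Universal factor graphs. ICALP 2012; arXiv:1204.6484.

[12] S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody. Adversarially robust learning could leverage computational hardness. ALT 2020.

[13] S. Goldwasser, M. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS 2022.

[14] P. Gourdeau, V. Kanade, M. Kwiatkowska, J. Worrell. On the hardness of robust classification. JMLR, 2021.

[15] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

[16] R. Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS 1995.

[17] J. Lange, C. Marcussen, A. Vasilyan. Geometrically constrained learning I: Agnostically learning adversarially robust classifiers. arXiv:2611.27852.

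[18] R. Lipton, N. Young. Simple strategies for large zero-sum games with applications to complexity theory. STOC 1994.

[19] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. Annals of Statistics, 2015.

[20] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

[21] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT 2019.

[22] Y. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper, 2003.

[23] R. Raz. A parallel repetition theorem. SIAM Journal on Computing, 1998.

[24] Y. Ye. On affine scaling algorithms for nonconvex quadratic programming. Mathematical Programming, 1992.

[25] A. Zhang, D. Xia. Tensor SVD: Statistical and computational limits. IEEE Transactions on Information Theory, 2018.

## A Auxiliary Results

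**Lemma A.1 (Minimax).** *Let $\Omega$ be a nonempty set of quadruples $(a_0,x_0,a_1,x_1)$ of strings of a common length at most $s$. At least one of the following holds.*

1. *Under some distribution on $\Omega$, the laws of $a_y$ and $x_y$ are $s$-indistinguishable for each $y\in\{0,1\}$.*
2. *There are integer-valued circuits $F_0,F_1$ of size $\mathrm{poly}(s)$ with $F_0(a_0)+F_1(a_1)>F_0(x_0)+F_1(x_1)$ throughout $\Omega$.*

**Proof.** One player picks a quadruple. The other picks $y$ and a Boolean circuit $C$ of size at most $s+1$, and receives $C(a_y)-C(x_y)$. If the first alternative fails, every distribution on $\Omega$ has a response with payoff above $1/s$. By the minimax theorem, some distribution on responses has payoff above $1/s$ against every quadruple.

Draw $O(s^3)$ responses from it. By Hoeffding's inequality and a union bound over at most $2^{4s}$ quadruples, some outcome has positive total payoff against all of them. Let $F_y$ be the sum of the sampled circuits with index $y$. ∎

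**Lemma A.2 (Hard pairs).** *Suppose that a promise problem $(\mathrm{YES}_n,\mathrm{NO}_n)$ on strings of length $\mathrm{poly}(n)$ has no polynomial-size circuits. For every polynomial $s$ and infinitely many $n$, there are $s(n)$-indistinguishable distributions $\mu$ on $\mathrm{YES}_n$ and $\nu$ on $\mathrm{NO}_n$.*

**Proof.** Enlarge $s$ to exceed the string length, and apply Lemma A.1 to $\mathrm{YES}_n\times\mathrm{NO}_n\times\{0\}\times\{0\}$. In the second alternative, a threshold on $F_0$ solves the problem. This cannot happen for all large $n$ at which both sets are nonempty. ∎

**Lemma A.3 (Replacement).** *Let $\mathcal A$ be a circuit with output in $[0,1]$, let $y\in\{0,1\}$, and let $s$ be at least a sufficiently large constant times the size of $\mathcal A$. Replace one input block, independent of the others, by an independent $s$-indistinguishable block. Then $\mathbb E|\mathcal A-y|^p$ changes by at most $1/s$.*

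**Proof.** Condition on all other inputs and random bits, and hard-wire them. We have $\mathbb E|\mathcal A-y|^p=\int_0^1\mathbb P(|\mathcal A-y|^p>\tau)\,d\tau$. Each event is decided by comparing the output with a constant. ∎

Note that the other inputs need not be efficiently samplable.

**Lemma A.4 (Rejection kernel [6, 19]).** *For $|\theta|\le1/2$, there is a randomized map from $\{0,1\}$ to $\mathbb R$ that sends $1$ to $\mathcal N(\theta,1)$. It sends a uniform bit to a law within total variation distance $O(e^{-\Omega(1/\theta^2)})$ of $\mathcal N(0,1)$.*

**Proof.** Let $g_\theta$ be the density of $\mathcal N(\theta,1)$. On input $0$, sample from the density proportional to $(2g_0-g_\theta)_+$. We have $g_\theta(x)\le2g_0(x)$ for $|x|\le1/(2|\theta|)$, so taking the positive part discards only a Gaussian tail. ∎

**Lemma A.5 (Gaussian tensors).** *If $W\in(\mathbb R^{n+1})^{\otimes5}$ has independent standard Gaussian entries, then $\|W\|_{\rm inj}=O(\sqrt n)$ with probability at least $1-e^{-n}$.*

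**Proof.** Take a $1/10$-net of size at most $21^{n+1}$ in each sphere. The maximum over the product of the nets is at least $\|W\|_{\rm inj}/2$. Each value is a standard Gaussian, and a union bound applies. ∎

**Lemma A.6 (Label cover on a fixed graph).** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. There is a promise problem on sign strings $c$ of length $\mathrm{poly}(n)$ that has no polynomial-size circuits and has the following property. For every $\delta>0$ there is a constant $a$ such that, with $\Sigma=\{\pm1\}^a$, each $n$ admits:*

- *a set $V$ of size $\mathrm{poly}(n)$, and a random pair $(v,v')$ of distinct vertices that contains each vertex with probability $2/|V|$, neither depending on $c$;*
- *predicates $\pi_{vv'}(c;\sigma,\sigma')$ on $\sigma,\sigma'\in\Sigma$, each reading at most $a$ fixed bits of $c$.*

*For $c\in\mathrm{YES}_n$, some labeling $V\to\Sigma$ satisfies every predicate. For $c\in\mathrm{NO}_n$, every labeling satisfies the random predicate with probability at most $\delta$.*

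**Proof.** Feige and Jozeph [11, Theorem 5] give a constant $\gamma>0$ and a family of 3CNF factor graphs with the following property. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, polynomial-size circuits cannot distinguish the literal signs that give a satisfiable formula from those that give an at most $(1-\gamma)$-satisfiable formula. This is our promise problem.

On NO instances, the clause–variable game has value at most $1-\gamma/3$. By parallel repetition [23], a constant number of repetitions brings the value below $\delta$. The questions depend only on the factor graph, and the verifier reads constantly many signs.

Finally, make one copy of each question for every random string that generates it, and ask each prover an independent random copy of its question. This preserves the value. It also makes the questions uniform on two sides of equal size. ∎

## B Proofs for Section 3: From Robust Learning to Certification

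**Proof of Theorem 3.1.** If there is no $y$-stable point for some $y$, let $C_y$ reject everything and the other circuit accept everything. Assume otherwise, and put $\rho=r/K(2d)$.

Let $\mathcal A$ be the learner for dimension $2d$ and radius $r$, and let $m$ be its sample size. Consider the quadruples $(a_0,x_0,a_1,x_1)$ of points of $\mathcal X_d$ in which $a_y$ is $y$-stable and $\|x_0-x_1\|_q\le\rho$. Let $\Omega$ consist of their roundings to the precision of $\mathcal A$. For each element of $\Omega$, fix one real quadruple that it represents. Choose $s=\mathrm{poly}(d)$ large enough for Lemmas A.1 and A.3, with $s>2d(m+1)$.

**The first alternative of Lemma A.1 is impossible.** Suppose that it holds. Draw a uniform label $y\in\{0,1\}$ and two independent quadruples $\omega,\omega'$ from the given distribution. Define
$$\mathcal D_1:\ \big((a_y(\omega),x_y(\omega')),\,y\big),\qquad 
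\mathcal D_2:\ \big((x_y(\omega'),a_y(\omega)),\,y\big).$$
The polynomial $f$, applied to half $j$, shows that $\mathcal D_j$ meets the promise of Definition 2.2.

Choose $j\in\{1,2\}$ uniformly, then train and test on $\mathcal D_j$. Attack the test point by replacing $x_y(\omega')$ with $x_{1-y}(\omega')$. This moves it by at most $\rho$, so the expected loss at the attacked point is at most $2^{-p}-1/(2d)$.

Condition on $j$ and the labels, and replace each of the $m+1$ stable halves $a_y(\omega)$ by $x_y(\omega)$. By Lemma A.3, the expected loss changes by at most $(m+1)/s<1/(2d)$.

After these replacements, the training sample is independent of $j$ and of the test example. The attacked point consists of independent copies of $x_i$ and $x_{1-i}$, in this order, where $i=y$ if $j=1$ and $i=1-y$ if $j=2$. The bit $i$ is independent of $y$. Thus the test label is independent of the learner's entire input. Since $(b^p+(1-b)^p)/2\ge2^{-p}$ for every $b\in[0,1]$, the expected loss is at least $2^{-p}$. This is a contradiction.

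**The certificates.** Take $F_0,F_1$ from the second alternative. Let $a_y$ minimize $F_y$ over the $y$-stable points, and let $C_y$ accept $x$ when $F_y(x)\ge F_y(a_y)$. The first property is immediate. A pair that violates the second would give a quadruple in $\Omega$ with $F_0(x_0)+F_1(x_1)\ge F_0(a_0)+F_1(a_1)$, which is impossible. ∎

## C Proofs for Section 4: Polynomial Radius Loss for Degree Six

**Proof of Lemma 4.2.** For $(a,b)\in\mathbb R^2$, put
$$A=a+b\tan\varphi,\qquad B=-a+b\cot\varphi .$$
The reflection $R$ fixes $A$ and negates $B$. Moreover,
$$a=A\cos^2\varphi-B\sin^2\varphi,\qquad b=(A+B)\sin\varphi\cos\varphi .$$

Consider the linear map that sends an odd polynomial of degree at most five to its value and first two derivatives at $-1$. An element of its kernel has triple roots at both $-1$ and $1$, so it is zero. The map is therefore a bijection onto $\mathbb R^3$. Hence there is such an odd polynomial $\sigma$, with coefficients bounded independently of $\varphi$, for which
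$$\sigma(\tau)\equiv-(\cos^2\varphi-\tau\sin^2\varphi)^5\pmod{(\tau+1)^3}.$$

Define the quintic form
$$P(a,b)=A^5\sigma(B/A)=\sum_{k=0}^5\binom5k\beta_k\,a^{5-k}b^k,$$
and let $\Theta$ be its symmetric tensor. Since $P$ is odd in $B$, we have $R^{\otimes5}\Theta=-\Theta$. The form $P+a^5$ is divisible by $(A+B)^3$, and hence by $b^3$. This gives $\beta_0=-1$ and $\beta_1=\beta_2=0$. Finally, $b$ has coefficient $O(1/\varphi)$ in both $A$ and $B$, so $|\beta_k|=O(\varphi^{-k})$. ∎

**Proof of Theorem 4.1.** Suppose that the weak learner exists. We show that Algorithm 1 contradicts Conjecture 2.3. Set
$$\alpha=\tfrac1{2000},\qquad t=\lceil N^{1/2-\alpha}\rceil,\qquad\lambda=n^{1/2+\alpha},\qquad\varphi=n^{-1/12+2\alpha}.$$

**Encoding.** Let $M=5(n+1)$ and $d=(n+1)^5+M$. We identify $(T,u)$ with the point $(T/n^2,\,u/n^5)\in\mathbb R^d$. In these coordinates, (1) has degree six and coefficients at most $n^{27}\le d^6$. Put
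$$\zeta=\eta/10,\qquad r=\zeta M^{1/q-1/2}n^{-5},$$
and take $C_0,C_1$ from Theorem 3.1. The algorithm skips an iteration if its point falls outside the cube. In both cases analyzed below, all entries of $T$ are $O(\lambda\varphi^{-5}+\sqrt n)=O(n)$ with probability $1-e^{-n^{\Omega(1)}}$, so this has no effect.

**Stable points.** Suppose that the $u_i$ are unit vectors and
$$T=-\lambda\,u_1\otimes\dots\otimes u_5+W,\qquad\|W\|_{\rm inj}=O(\sqrt n).\tag{2}$$
Let $(T',z)\in\mathcal U_r(T,u)$. Since $q\ge2$, we have $\|z_i-u_i\|_2\le\zeta$. Each entry of $T$ moves by at most $n^{-3}$, so $\|T'-T\|_{\rm inj}\le(n+1)^{5/2}n^{-3}\le1$ for large $n$. Therefore
$$\frac{T'(z_1,\dots,z_5)}{\lambda}=-\prod_{i=1}^5\langle u_i,z_i\rangle+O(n^{-\alpha}).$$
The product is within $(1+\zeta)^5-1\le\eta$ of $1$. Thus $|f(T',z)|\le\eta/2+o(1)$, and $(T,u)$ is $0$-stable for large $n$. By the same calculation, $(-T,u)$ is $1$-stable.

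**Accuracy of the kernel.** For $k=|I|\ge3$, the mean in step 2 satisfies
$$|\theta|=O\big(\lambda\varphi^{-k}t^{-k/2}\big)=O\big(n^{\frac12+\alpha-k(\frac16+\frac{3\alpha}2)}\big)=O(n^{-3\alpha}).$$
The errors from Lemma A.4, summed over all entries, are therefore $e^{-n^{\Omega(1)}}$.

**No planted clique.** Every hyperedge indicator is an independent uniform bit. In each iteration, up to the error just bounded, $T$ has the form (2) with $W$ standard Gaussian. The norm bound holds by Lemma A.5. Both circuits then accept. There are polynomially many iterations, so the algorithm outputs "planted" with probability $o(1)$.

**A planted clique.** Let $J$ be the clique. With probability $1-o(1)$, it has at least $t/12$ vertices in each of the six parts. Condition on such a $J$. Consider the iteration in which $a_1,\dots,a_5$ are the first five vertices of $J\cap V_6$ and $t_i=|J\cap V_i|$.

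Let $v_i$ be the indicator vector of $J\cap V_i$, divided by $\sqrt{t_i}$. A hyperedge is forced exactly when all its nonzero indices lie in $J$, and the other indicators are independent and uniform. Recall also that $\beta_1=\beta_2=0$. Hence, up to negligible total variation error, step 2 produces standard Gaussian noise plus
$$\lambda\sum_{I\subseteq[5]}\beta_{|I|}\bigotimes_{i=1}^5
\begin{cases}v_i,&i\in I,\\ e_0,&i\notin I.\end{cases}$$
By rotation invariance of the noise, after step 3 the point $x_0=(T,u)$ has the law
$$T=\lambda(E_1\otimes\dots\otimes E_5)\Theta+W,\qquad u_i=E_ie_0.\tag{3}$$
Here the $E_i:\mathbb R^2\to\mathbb R^{n+1}$ are independent uniformly random linear isometries, and $W$ is an independent standard Gaussian tensor.

**The other end of the path.** Put $u_i'=E_iRe_0$ and $x_1=(T,u')$. By Lemma 4.2,
$$T=-\lambda(E_1R\otimes\dots\otimes E_5R)\Theta+W .$$
The maps $E_iR$ have the same joint law as the $E_i$, and $-W$ has the same law as $W$. Thus $x_1$ has the same law as $(-T,u)$.

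Each difference $u_i'-u_i$ is uniform on a sphere of radius $2\sin\varphi$. With probability $1-o(1)$, all coordinates of these differences are at most $\varphi\log n/\sqrt n$ in absolute value. In that event,
$$\|x_0-x_1\|_q\le\frac{M^{1/q}\varphi\log n}{n^5\sqrt n}=O(r\varphi\log n)\le\frac r{(2d)^{1/61}} .$$
The last step holds for large $n$ because $d=O(n^5)$ and $\frac1{12}-\frac5{61}=\frac1{732}>2\alpha$.

The second property in Theorem 3.1 now gives
$$\mathbb P\big(C_0\text{ rejects }(T,u)\big)+\mathbb P\big(C_1\text{ rejects }(-T,u)\big)\ge1-o(1).$$
So the algorithm outputs "planted" with probability at least $1/2-o(1)$.

**Implementation.** The Gaussians, the kernel and the orthogonal maps can be sampled to any polynomial number of bits in polynomial time, with exponentially small failure probability. Under the Gaussian laws in (2) and (3), each coordinate has a polynomially bounded density. Computing $n$ more bits than the circuits read therefore gives the correct roundings, except with exponentially small probability. Fixing the random bits yields polynomial-size circuits with advantage $1/2-o(1)$. ∎

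## D Proofs for Section 5: Constant Radius Loss from Worst-Case Hardness

**Proof of Theorem 5.1.** We apply Lemma A.6 twice to the same promise problem.

**The inner test.** Take $\delta=1/4$, with resulting parameters $a_0$ and $V_0$. A labeling is a string of $\ell=a_0|V_0|$ signs. For each YES instance, fix a satisfying labeling and call it the *proof* of that instance.

For $u\in\mathbb R^\ell$, clip each coordinate to $[-1,1]$ and round it independently to a sign with that mean. Let $\mathrm{acc}(c,u)$ be the probability that the result satisfies the random predicate. For a NO instance, $\mathrm{acc}(c,u)\le1/4$ for every $u$. Each coordinate is read with probability $2/|V_0|$, so
$$|\mathrm{acc}(c,u)-\mathrm{acc}(c,u')|\le a_0\|u-u'\|_1/\ell.\tag{4}$$

**The outer test.** Put $\Lambda=(4a_0K)^2$, $M=\lceil8\Lambda/\eta\rceil$ and $\delta=\eta/(4M^2)$. Take $V,\Sigma,\pi$ for this $\delta$. By adding unused bits to the labels, assume that $k=|\Sigma|\ge4K^2$.

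**Encoding.** A point stores an outer instance $c$. For every $(v,\sigma)\in V\times\Sigma$, it also stores a block consisting of an instance $c_{v\sigma}$ and a vector $u_{v\sigma}\in[-1,1]^\ell$. Let $N_0=|V|k\ell$. Each instance bit is repeated $N_0$ times. It is decoded by doubling the average of its copies and clipping to $[-1,1]$.

The storage of the vectors depends on $q$.

- For $q<2$, store them directly, and put $\rho=(|V|\ell)^{1/q}$.
- For $q\ge2$, let $H$ be a $k\times k$ Hadamard matrix. For each $v$ and $i\in[\ell]$, store $k^{-1}H(u_{v\sigma,i})_{\sigma}$, and decode with $H^\top$. Put $\rho=N_0^{1/q}/k$.

In both cases, replacing one proof at every vertex by zero moves the point by exactly $\rho$.

Let $r=K\rho$. A perturbation of norm $r$ changes the average of the copies of an instance bit by at most $rN_0^{-1/q}\le1/2$. So all instances are decoded correctly. With $q'=\min(q,2)$, the changes $\Delta_{v\sigma}$ in the decoded vectors satisfy
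$$\sum_{v,\sigma}\|\Delta_{v\sigma}\|_{q'}^{q'}\le K^{q'}|V|\ell .$$
For $q\ge2$, this holds because the stored coordinates move by at most $K\sqrt{N_0}/k$ in Euclidean norm, and decoding multiplies that norm by $\sqrt k$. By (4) and Hölder's inequality, the acceptance probability changes by more than $1/4$ in at most $\Lambda|V|$ blocks.

**The polynomial.** Let $\psi:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[0,1/4]$ and to $0$ on $[3/4,1]$. Put $e_{v\sigma}=\psi(\mathrm{acc}(c_{v\sigma},u_{v\sigma}))$ and
$$\tilde f=\mathbb E_{(v,v')}\max_{\sigma,\sigma'}\ \pi_{vv'}(c;\sigma,\sigma')\,e_{v\sigma}\,e_{v'\sigma'},$$
where all predicates are extended multilinearly in the instance bits.

The function $\tilde f$ is a composition of constantly many layers. Each gate is either an average or a continuous function of constantly many variables on a fixed box. The continuous gates come from a finite list that does not depend on $n$. Replace them by Bernstein polynomials, choosing the accuracies from the last layer to the first. Ranges are preserved, and averages do not increase uniform errors. We obtain a polynomial $f:\mathcal X_d\to[0,1]$ of constant degree $D$ with $|f-\tilde f|\le\eta/2$.

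Each coefficient of $f$ is a coefficient of a bounded polynomial in at most $D$ variables, obtained by setting the other variables to zero. The coefficients are therefore $O(1)$, and $f\in\mathcal P_D$ for large $n$.

**Stable points.** Suppose that $c\in\mathrm{NO}_n$ and that every block holds a YES instance with its proof. After a perturbation, the lists $L_v=\{\sigma:e_{v\sigma}>0\}$ have total size at most $\Lambda|V|$. The random pair meets a list longer than $M$ with probability at most $2\Lambda/M$. Choosing a uniform label from each nonempty short list shows that, with probability at most $M^2\delta$, both lists are short and contain an accepted pair. Hence $\tilde f\le2\Lambda/M+M^2\delta\le\eta/2$, and the point is $0$-stable.

Suppose instead that $c\in\mathrm{YES}_n$ has a satisfying labeling $w$, and that every block $(v,w(v))$ holds a NO instance. Then $e_{v,w(v)}=1$ under every perturbation. Hence $\tilde f=1$, and the point is $1$-stable.

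**No certificates exist.** Suppose that $\mathcal P_D$ has the weak learner, and take $C_0,C_1$ from Theorem 3.1. Apply Lemma A.2 with a polynomial $s>|V|+1$ that also exceeds the size of these circuits together with the encoding of an instance.

Draw the outer instance and all block instances independently from $\mu$. Let $x_0$ contain the proof in every block. Let $w$ be a fixed satisfying labeling of the outer instance. Obtain $x_1$ from $x_0$ by setting $u_{v,w(v)}=0$ for every $v$. Then $\|x_0-x_1\|_q=r/K$.

The point $x_0$ does not involve $w$. Redrawing its outer instance from $\nu$ makes it $0$-stable, so $C_0$ rejects $x_0$ with probability at most $1/s$.

The point $x_1$ does not involve the proofs of the $|V|$ erased blocks. Conditional on the outer instance, redrawing their instances from $\nu$, one at a time, makes it $1$-stable. So $C_1$ rejects $x_1$ with probability at most $|V|/s$.

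With positive probability both circuits accept, which contradicts Theorem 3.1. ∎

## E Proofs for Section 6: Robust Regression without Radius Loss

### E.1 Upper bounds

Write $h_a$ for the polynomial with coefficient vector $a$. The loss $\max_{z\in\mathcal U_r(x)}|h_a(z)-y|^p$ is convex in $a$. If $z$ attains the maximum within $\epsilon/4$, then a subgradient of $a\mapsto|h_a(z)-y|^p$ is an $\epsilon/4$-subgradient of this loss. Its norm and the diameter of the coefficient box are $\mathrm{poly}(d)$.

Projected stochastic subgradient descent with averaging therefore has expected excess error at most $\epsilon/2$ after $\mathrm{poly}(d/\epsilon)$ steps. All functions involved have polynomial Lipschitz constants, so polynomial precision adds at most $\epsilon/2$. Clipping the output to $[0,1]$ cannot increase the loss.

It remains to find $z$, by approximately maximizing $h_a$ and $-h_a$ on a ball. For $D=1$, this is a convex problem. For $D=q=2$, it is the trust-region problem, which can be solved to any accuracy in polynomial time [24]. In general, a search over a fine grid reduces it to an NP search problem. That problem has polynomial-size circuits if $\mathrm{NP}\subseteq\mathrm{P/poly}$.

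### E.2 Lower bound

**Lemma E.1 (Touching balls).** *Fix $q\in[2,\infty]$. For every $N\ge2$, there are $M\le N^2$, $R\in[1,N]$, a map $\Phi:\{\pm1\}^N\to\mathbb R^M$ and a polynomial $P$ on $\mathbb R^M$ with the following properties. The degree of $P$ is two for $q>2$ and three for $q=2$, and its coefficients are $\mathrm{poly}(N)$. The vector $\Phi(w)$ begins with $w$ and has $\ell_q$ norm $R$. If $u$ denotes the first $N$ coordinates of $\xi$, then:*

1. *$\|\xi\|_q\le R$ implies $P(\xi)\le-\min_{w}\|u-w\|_2^2$.*
2. *$\|\xi-2\Phi(w)\|_q\le R$ implies $P(\xi)\ge\|u-w\|_2^2$.*

**Proof.** Write $\delta^2=\min_w\|u-w\|_2^2=\sum_i(|u_i|-1)^2$. It suffices to find a polynomial $P_0$ that vanishes at every $\Phi(w)$, has Hessian at least $2I$ on the ball of radius $3R$, and satisfies $P_0\le-\kappa\delta^2$ on the ball of radius $R$, where $1/\mathrm{poly}(N)\le\kappa\le1$. Indeed, in the second case $\xi'=2\Phi(w)-\xi$ lies in the ball of radius $R$, so strong convexity gives
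$$P_0(\xi)\ge P_0(\xi)+P_0(\xi')\ge2\|\xi-\Phi(w)\|_2^2 .$$
Then $P=P_0/\kappa$ has both properties.

*The case $q>2$.* Take $M=N$, $\Phi(w)=w$, $R=N^{1/q}$ and $P_0=\|u\|_2^2-N$. For $q=\infty$, use $1-\tau^2\ge(1-\tau)^2$ on $[0,1]$. For finite $q$, there is a $\kappa_q>0$ with
$$\tau^q-1-\tfrac q2(\tau^2-1)\ge\kappa_q(\tau-1)^2\qquad(\tau\ge0).$$
This holds because the left side is positive for $\tau\ne1$, has second derivative $q(q-2)>0$ at $1$, and grows faster than $\tau^2$. Summing over $\tau=|u_i|$ gives the required bound.

*The case $q=2$.* Write $\xi=(u,v)$ with $v\in\mathbb R^{N(N-1)}$, and let $m(u)=(u_iu_j)_{i\ne j}$. Set
$$R^2=\frac{3N}2,\qquad\Phi(w)=\Big(w,\frac{m(w)}{\sqrt{2(N-1)}}\Big),\qquad Q(\xi)=\frac{\langle v,m(u)\rangle}{N\sqrt{(N-1)/2}} .$$
Then $Q(\Phi(w))=1$. For $\|\xi\|_2\le R$ with $u\neq0$, let $\tau=\|u\|_2^2/N\le3/2$ and $\Delta=\sum_i(u_i^2-\tau)^2$. We have $\|m(u)\|_2^2=N(N-1)\tau^2-\Delta$ and $\|v\|_2^2\le N(3/2-\tau)$. By Cauchy–Schwarz,
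$$Q^2\le\big(1-(\tau-1)^2(2\tau+1)\big)\Big(1-\frac{\Delta}{N(N-1)\tau^2}\Big)\le1-\max\Big\{(\tau-1)^2,\frac{4\Delta}{9N^2}\Big\},$$
where we used that both factors lie in $[0,1]$. Also,
$$\delta^2\le\sum_i(u_i^2-1)^2=\Delta+N(\tau-1)^2 .$$
Together these give $Q\le1-\delta^2/(8N^2)$, which extends to $u=0$ by continuity. Take $P_0=Q-1+L(\|\xi\|_2^2-R^2)$, with $L=\mathrm{poly}(N)$ large enough for the Hessian condition. ∎

**Proof of the lower bound in Theorem 6.1.** Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and fix an NP-complete language with indicator $\chi$.

**A quadratic verifier.** Take a verifier circuit with AND and NOT gates. Introduce a variable for every witness bit and every gate. Penalize an AND gate with inputs $a,b$ and output $o$ by $ab-2(a+b)o+3o$, and a NOT gate by $(a+o-1)^2$. A penalty is $0$ at a correct gate and at least $1$ otherwise. Subtract all penalties from the output bit and pass to sign variables. This gives a quadratic $G$ with
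$$\max_{w\in\{\pm1\}^\ell}G(c,w)=\chi(c),\qquad c\in\{\pm1\}^n,$$
where $\ell=\mathrm{poly}(n)$. Fix a maximizer $w(c)$ for every $c$.

**Two polynomials.** Apply Lemma E.1 with $N=2\ell$, and write $u=(u^1,u^2)$. Let $\Lambda\geq1$ be a polynomial bound on the Euclidean Lipschitz constant of $G$ on $[-2,2]^n\times[-3R,3R]^\ell$. Put $B=32\Lambda R\sqrt n$ and $r=R/B$. Identify $(c_1,c_2,\xi)$ with the point $(c_1/2,\,c_2/2,\,\xi/B)$, and define
$$g_j=G(c_j,u^j)+4\Lambda^2P(\xi),\qquad j=1,2 .$$

For sign strings $c_1,c_2$, let $w=(w(c_1),w(c_2))$. Call $(c_1,c_2,0)$ the *hidden* point and $(c_1,c_2,2\Phi(w))$ the *revealed* point. Their balls of radius $r$ lie inside the cube, and both contain $(c_1,c_2,\Phi(w))$.

A perturbation of $c_j$ changes $G$ by at most $2\Lambda r\sqrt n=1/16$. Moreover, $\Lambda\tau-4\Lambda^2\tau^2\le1/16$ for all $\tau$. Lemma E.1 therefore gives
$$g_j\le\chi(c_j)+\tfrac18\ \text{ on the hidden ball},\qquad g_j\ge\chi(c_j)-\tfrac18\ \text{ on the revealed ball}.\tag{5}$$
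Let $h_j=1/2+\gamma g_j$, where $\gamma=1/\mathrm{poly}(n)$ tends to zero and makes the absolute values of the coefficients of $\gamma g_j$ sum to at most $1/2$. Then $h_j$ belongs to $\mathcal P_D$ and takes values in $[0,1]$.

**Two distributions.** Suppose that an efficient agnostic learner exists. Run it with $\epsilon=2^{-p}\gamma/16$, and let $m$ be its sample size. Take $\mu,\nu$ from Lemma A.2, with $s>m/\epsilon$ large enough for Lemma A.3. To sample from $\mathcal D_j$, draw $y\in\{0,1\}$ uniformly.

- If $y=0$, draw $c_j$ from $\nu$ and the other instance from $\mu$, and output the hidden point.
- If $y=1$, draw a uniformly chosen one of $c_1,c_2$ from $\nu$ and the other from $\mu$, and output the revealed point.

By (5), for large $n$,
$$\mathrm{Err}_r(h_j;\mathcal D_j)\le\frac34\Big(\frac12+\frac\gamma8\Big)^p+\frac14\Big(\frac12-\frac{7\gamma}8\Big)^p=2^{-p}\Big(1-\frac{p\gamma}4+O(\gamma^2)\Big)\le2^{-p}-2\epsilon .$$
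So the learner has expected robust error at most $2^{-p}-\epsilon$ on both distributions.

**The attack.** Choose $j$ uniformly, train and test on $\mathcal D_j$, and move the test point to $(c_1,c_2,\Phi(w))$. Averaged over $j$, this point has the same law under both labels.

In each training example with label $0$, redraw $c_j$ from $\mu$. Hidden points do not involve the maximizers, so by Lemma A.3 the expected loss changes by at most $m/s<\epsilon$. The training sample is now independent of $j$ and of the test example. The test label is thus independent of the learner's input, and the expected loss is at least $2^{-p}$. The original expected loss therefore exceeds $2^{-p}-\epsilon$, a contradiction. ∎
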